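# Dense Strong Duality and Exact Penalization for Entire Pareto Fronts in Convex Set-valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine when augmented Lagrangian duality recovers an entire Pareto front for a dense set of feasible right-hand sides, without a constraint qualification. We treat closed convex set-valued problems with $m\ge2$ bounded objectives, an arbitrary closed convex constraint cone $D$ in a Banach space, and augmenting functions $\sigma(\|z\|)$, where $\sigma$ is a concave modulus of continuity. We first give a condition on $(D,\sigma,m)$ under which every such problem has, at a dense set of feasible right-hand sides, one penalty parameter that is exact for the whole front. We then prove that, if the condition fails, some such problem has a perturbation map that is nowhere abstract subdifferentiable. For pointwise inequality constraints in an infinite-dimensional space $L^p$, $1\le p<\infty$, the critical order of the penalty is $2p/(2p+m-1)$. Finally, we derive convergence rates for sub-optimal paths and characterize the cones for which the Brøndsted–Rockafellar theorem extends to entire fronts of these problems.

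**Keywords** Convex set-valued optimization; abstract subdifferential; augmented Lagrangian duality; exact penalization; Brøndsted–Rockafellar theorem; ordered Banach space

**2000 MR Subject Classification** 90C29; 90C46; 46B40

## 1 Introduction

Augmented Lagrangians provide dual solutions and exact penalties for problems that have no ordinary multipliers. Rockafellar and Wets (see [16], Chap. 11) developed the scalar theory for convex augmenting functions, and Burachik, Iusem and Melo [4] treated general coupling functions. Tanino [17] based vector duality on the weak infimum of a set. He proved strong duality for stable problems, in which every point of the optimal front has a subgradient. Huang and Yang [12] and Huy and Kim [13] studied augmented Lagrangians for vector and set-valued problems. Recently, Chai, Liu and Wang [6] allowed vector-valued couplings. They derived strong duality and exact penalty representations from the existence of abstract subgradients at every point of the front (see [6], Theorems 3.2 and 3.4). Related criteria use calmness of order $\alpha$ (Huang, Teo and Yang [11]), error bounds (Ye [19]), or multiplier processes attached to a given nondominated point (García-Castaño and Melguizo-Padial [8]).

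It remains to decide when such subgradients exist. For convex problems Slater's condition supplies them, but it cannot hold for the positive cone of an infinite-dimensional space $L^p$, $p<\infty$. With one objective there is a classical substitute. By the theorem of Brøndsted and Rockafellar [3], a closed proper convex value function is subdifferentiable on a dense subset of its domain, whatever the cone. Burke [5] proved a corresponding density theorem for calmness. With several objectives, these results apply to one scalarization at a time, and the right-hand side they produce depends on the scalarization. Strong duality needs a single right-hand side that serves all points of the front.

In the present paper, we settle this question for closed convex problems with $m\ge2$ bounded objectives. Let $D$ be the constraint cone in a Banach space $Z$, and let $\sigma$ be a concave modulus of continuity. Consider the following majorization condition.

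**(M)** *The subspace $D-D$ has finite codimension in $Z$, and there are $\varepsilon,\Lambda>0$ such that, for all nonzero $z_1,\dots,z_N\in D-D$ with*
$$\sum_{i=1}^N\sigma(\|z_i\|)^{(m-1)/2}\le\varepsilon,$$
*the vectors $z_i/\sigma(\|z_i\|)$ have a common upper bound, in the order given by $D$, of norm at most $\Lambda$.*

Our main result, Theorem 3.4, is a dichotomy. If (M) holds, then for every such problem the penalty $\sigma(\|z\|)$ is exact for the entire front at a dense set of feasible right-hand sides. If (M) fails, then some such problem has, at every feasible right-hand side, a Pareto point with no abstract subgradient.

In infinite-dimensional $L^p$, $1\le p<\infty$, condition (M) holds exactly when
$$\liminf_{t\downarrow0}\ \sigma(t)\,t^{-2p/(2p+m-1)}>0 .$$
For two objectives and constraints in $L^2$, the critical order is therefore $4/5$. Thus the non-Lipschitz couplings allowed in [6] are needed even for convex problems. In $c_0$, by contrast, ordinary multipliers suffice for every $m$, although the positive cone again has empty interior. To our knowledge, no earlier result identifies the cones or augmenting functions for which such density theorems hold.

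The sufficiency proof uses several known ideas. A parametric variational principle, of the kind developed by Georgiev [9] and Veselý [18], selects a right-hand side continuously for each average of scalarizations. A fixed point in the weights, in the spirit of Negishi [15], concentrates the average where exactness fails. The exponent $(m-1)/2$ comes from measuring a convex set by its distances from exterior points, as in Dudley [7].

Section 2 contains the duality scheme and three lemmas. In Section 3, we prove the characterization and compute the critical orders. Section 4 concerns sub-optimal paths. In Section 5, as an application, we treat ordinary Lagrange multipliers.

## 2 Preliminaries

Throughout, $m\ge2$, $n=m-1$ and $e=(1,\dots,1)\in R^m$. The relations $\le$ and $<$ in $R^m$ are componentwise, and $|\cdot|$ is the Euclidean norm. Let $Z$ be a real Banach space and $D\subset Z$ a closed convex cone, not necessarily pointed or solid. We write $z\preceq u$ if $u-z\in D$, and put $Z_0=D-D$.

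For $M\subset R^m$, the finite points of the weak infimum of [17] form the boundary of $M+R^m_+$. We denote this boundary by $\inf M$.

Let $X$ be a set, and let $F:X\rightrightarrows R^m$ and $G:X\rightrightarrows Z$. For a right-hand side, or *level*, $a\in Z$, consider
$$(\mathrm P_a)\qquad \inf\bigcup\{F(x)\mid x\in X,\ G(x)\cap(a-D)\ne\emptyset\}.$$
Define
$$E=\bigcup_{x\in X}(G(x)+D)\times(F(x)+R^m_+),\qquad U(z)=\{\lambda\mid(z,\lambda)\in E\}.$$
The set of feasible levels is $\Omega=\{z\mid U(z)\neq\emptyset\}$. The perturbation map is $H(z)=\inf U(z)$, and $H(a)$ is the front of $(\mathrm P_a)$. It contains all weakly minimal values, and hence all Pareto minimal values.

**Definition 2.1.** *The problem is called admissible if $E$ is nonempty, closed and convex, and $F(X)\subset[-b,b]^m$ for some $b>0$.*

For example, $E$ is closed and convex if $X$ is a weakly compact convex subset of a Banach space and the maps $F+R^m_+$ and $G+D$ have closed convex graphs. For an admissible problem,
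$$U(z)\subset U(z')\ \text{ if }z\preceq z',\qquad be\in U(z)\subset-be+R^m_+\ \text{ if }z\in\Omega. \tag{2.1}$$

Put $\phi_a(x,z)=F(x)$ if $G(x)\cap(a+z-D)\neq\emptyset$, and $\phi_a(x,z)=\emptyset$ otherwise. A *coupling* is a map $\rho:Z\times Y\times R_+\to R^m$ with $\rho(0,y,r)=0$, where $Y$ is a space of multipliers. As in [6], the dual map is
$$\psi_a(y,r)=\inf\bigcup_{x,z}\big(\phi_a(x,z)-\rho(z,y,r)\big)=\inf\bigcup_z\big(U(a+z)-\rho(z,y,r)\big).$$

**Definition 2.2** (see [6]). *Let $a\in\Omega$ and $\bar\lambda\in H(a)$. A pair $(y,r)$ is an abstract subgradient of $H$ at $(a,\bar\lambda)$ if $\bar\lambda\in\psi_a(y,r)$. Equivalently, there are no $z\in Z$ and $\lambda\in U(a+z)$ with*
$$\lambda-\rho(z,y,r)<\bar\lambda. \tag{2.2}$$
*The map $H$ is abstract subdifferentiable at $a$ if such a pair exists for every $\bar\lambda\in H(a)$.*

Thus abstract subdifferentiability at $a$ means that every point of the primal front is attained by the dual map. This is strong duality with dual attainment.

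A *gauge* is a nonzero, continuous, concave, nondecreasing function $\sigma:R_+\to R_+$ with $\sigma(0)=0$. It satisfies
$$\sigma(ct)\le c\,\sigma(t)\quad(c\ge1),\qquad \sigma(t)\ge\sigma(1)\min\{t,1\},\qquad\sigma(1)>0. \tag{2.3}$$
The associated coupling is
$$\rho_\sigma(z,T,r)=Tz-r\sigma(\|z\|)e,$$
where $T:Z\to R^m$ is a bounded linear operator.

**Definition 2.3.** *The gauge $\sigma$ is exact at $a\in\Omega$, with parameter $r_0$, if*
$$U(a+z)+r_0\sigma(\|z\|)e\subset U(a),\qquad\forall\,z\in Z. \tag{2.4}$$

Exactness gives both strong duality and an exact penalty representation.

**Proposition 2.1.** *Suppose that (2.4) holds and $\rho=\rho_\sigma$.*

(i) *For $r\ge r_0$ we have $\psi_a(0,r)=H(a)$. In particular, $H$ is abstract subdifferentiable at $a$.*

(ii) *Let $r>r_0$ and $\lambda\in\phi_a(x,z)$. Then $\lambda+r\sigma(\|z\|)e\in\psi_a(0,r)$ if and only if $z=0$ and $\lambda\in H(a)$.*

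*Proof.* For $r\ge r_0$, the union of the sets $U(a+z)+r\sigma(\|z\|)e$ equals $U(a)$. If $r>r_0$ and $z\ne0$, the corresponding set lies in the interior of $U(a)$. Both assertions follow. □

The first lemma describes the two possibilities for $Z_0$.

**Lemma 2.2.** (i) *If $Z_0$ has finite codimension, then it is closed. Moreover, there is $c\ge1$ such that each $z\in Z_0$ satisfies $z\preceq d$ for some $d\in D$ with $\|d\|\le c\|z\|$.*

(ii) *Suppose that $Z_0$ has infinite codimension. Let $A\subset Z$ be finite and $\delta,R>0$. Then there are $f,\chi^+,\chi^-\in Z^*$ such that $f|_A=0$, $\|f\|>R$, $\|\chi^\pm\|\le\delta$, and $\pm f+\chi^\pm\ge0$ on $D$.*

*Proof.* Give $Z_0$ the norm
$$\|z\|_0=\inf\{\|d\|+\|d'\|\mid z=d-d',\ d,d'\in D\}.$$
It dominates $\|\cdot\|$ and agrees with it on $D$. Since $D$ is closed, absolutely convergent series converge in this norm, so $(Z_0,\|\cdot\|_0)$ is a Banach space. A bounded operator between Banach spaces whose range has finite codimension has closed range. This fact and the open mapping theorem give (i).

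In case (ii), the natural operator $(Z_0,\|\cdot\|_0)\to Z/\operatorname{span}A$ is not onto, so its adjoint is not bounded below. Hence there is $f\in Z^*$ with $f|_A=0$, $\|f\|>R$ and $|f(d)|\le\delta\|d\|$ for $d\in D$. The Hahn–Banach sandwich theorem gives linear functionals $\chi^\pm\le\delta\|\cdot\|$ with $\chi^\pm\ge\mp f$ on $D$. □

The second lemma is a parametric variational principle (compare [9, 18]). We prove the form we need by the iteration of Borwein and Preiss [2].

**Lemma 2.3.** *Let $C\subset Z$ be closed and convex, $P$ a compact metric space, and $M>0$. Let $V_\mu:C\to[0,M]$, $\mu\in P$, be convex and lower semicontinuous, with $\sup_C|V_\nu-V_\mu|\to0$ as $\nu\to\mu$. For $a_0\in C$ and $\eta>0$, there is a continuous map $\zeta:P\to C$ such that, for all $\mu\in P$ and $z\in C$,*
$$\|\zeta(\mu)-a_0\|\le\eta,\qquad V_\mu(z)\ge V_\mu(\zeta(\mu))-\frac{8M}{\eta}\|z-\zeta(\mu)\|. \tag{2.5}$$

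*Proof.* Put $\varepsilon_k=4^{-k}M$, $\kappa_k=2^{2-k}M/\eta$, $V^0_\mu=V_\mu$ and $\zeta_0\equiv a_0$. We define recursively
$$V^{k+1}_\mu(z)=V^k_\mu(z)+\kappa_k\|z-\zeta_k(\mu)\|,$$
where $\zeta_k:P\to C$ is continuous and satisfies
$$V^k_\mu(\zeta_k(\mu))\le i_k(\mu)+\varepsilon_k,\qquad i_k(\mu):=\inf_{z\in C}V_\mu^k(z).$$
The map $\zeta_0$ has this property. For $k\ge1$, a point that is $\varepsilon_k/2$-optimal for one parameter is $\varepsilon_k$-optimal for all nearby parameters. By convexity, combining finitely many such points through a partition of unity gives $\zeta_k$.

We now omit $\mu$. Since $i_{k+1}\le V^k(\zeta_k)\le i_k+\varepsilon_k$,
$$\kappa_k\|\zeta_{k+1}-\zeta_k\|=V^{k+1}(\zeta_{k+1})-V^k(\zeta_{k+1})\le i_{k+1}+\varepsilon_{k+1}-i_k\le2\varepsilon_k.$$
Thus $\|\zeta_{k+1}-\zeta_k\|\le2^{-k-1}\eta$. The maps $\zeta_k$ converge uniformly to a continuous map $\zeta$ with $\|\zeta-a_0\|\le\eta$.

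Let $V^\infty=\lim_kV^k$. For $j\le k$ and $z\in C$,
$$V^j(\zeta_k)\le V^k(\zeta_k)\le V^\infty(z)+\varepsilon_k.$$
Letting first $k\to\infty$ and then $j\to\infty$ shows that $\zeta$ minimizes $V^\infty$. The function $V^\infty-V$ is Lipschitz with constant $\sum_k\kappa_k=8M/\eta$, which gives (2.5). □

The third lemma describes the front by an $n$-parameter family of convex functions. For an admissible problem, define
$$v(t,z)=\tfrac12\operatorname{dist}(t,U(z))^2,\qquad t\in R^m,\ z\in\Omega,$$
$$\Pi=\Big\{t\in R^m\ \Big|\ \sum_it_i=-mb-m\Big\},\qquad Q=\{t\in\Pi\mid|t|\le3mb+m\},$$
and put $M=\max_{t\in Q}|t-be|^2/2$.

**Lemma 2.4.** (i) *Each $v(t,\cdot)$ is convex, lower semicontinuous and $\preceq$-nonincreasing on $\Omega$. On $Q$, the functions $v(\cdot,z)$ take values in $[0,M]$ and have a common Lipschitz constant.*

*For $z\in\Omega$ and $d\in D$, put $f=v(\cdot,z)-v(\cdot,z+d)$. Then, for $h>0$:*

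(ii) *If $U(z+d)+he\not\subset U(z)$, then $f(t)>h$ for some $t\in Q$.*

(iii) *If $f(t)\ge h$ and $|t'-t|\le\sqrt h/4$, then $f(t')\ge h/2$.*

*Proof.* (i) Convexity follows from the convexity of $E$. Monotonicity and the bound $M$ follow from (2.1). For fixed $t$, the nearest points in the sets $U(z)$ form a bounded set, so the closedness of $E$ gives lower semicontinuity. Finally, $|\nabla_tv(t,z)|=\operatorname{dist}(t,U(z))\le\sqrt{2M}$ on the convex set $Q$.

(ii) Choose $\lambda\in U(z+d)$ with $\lambda+he\notin U(z)$. After decreasing $\lambda$, we may assume that $\lambda\in[-b,b]^m$. Let $\lambda'$ be its projection onto $U(z)$, and put $\delta=|\lambda'-\lambda|$. Then $\delta>h$, since otherwise $\lambda+he\ge\lambda'$.

The unit vector $w=(\lambda'-\lambda)/\delta$ is nonnegative, because $U(z)+R^m_+\subset U(z)$. Hence $1\le\sum_iw_i\le\sqrt m$. It follows that $t=\lambda-sw$ lies in $\Pi$ for some $s\in[1,2mb+m]$, and then $t\in Q$. The projection of $t$ onto $U(z)$ is also $\lambda'$. Therefore
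$$f(t)\ge\tfrac12(s+\delta)^2-\tfrac12s^2\ge\delta>h.$$

(iii) Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. Consequently,
$$|f(t')-f(t)-\langle\nabla f(t),t'-t\rangle|\le\tfrac12|t'-t|^2 .$$
Since $f\ge0$ on $R^m$, the choice $t'=t-\nabla f(t)$ gives Glaeser's inequality $|\nabla f(t)|^2\le2f(t)$ (see [10]). For $|t'-t|\le\sqrt{f(t)}/4$, we obtain
$$f(t')\ge\Big(1-\frac{\sqrt2}4-\frac1{32}\Big)f(t)\ge\frac{f(t)}2.\qquad\Box$$

## 3 Duality and Exact Penalty Representation

We first show that condition (M) of Section 1 is sufficient.

**Theorem 3.1** (Dense exactness). *Let $\sigma$ be a gauge satisfying* (M). *Then, for every admissible problem, the levels at which $\sigma$ is exact are dense in $\Omega$.*

*If moreover $D-D=Z$, then for each $a_0\in\Omega$ and $\eta\in(0,1]$ there is $a\succeq a_0$ with $\|a-a_0\|\le\eta$ at which $\sigma$ is exact with parameter $c_0/\eta$. The constant $c_0$ depends only on $Z,D,\sigma,m$ and $b$.*

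*Proof.* Fix $a_0\in\Omega$ and $\eta\in(0,1]$, and put $C=a_0+D\subset\Omega$.

*Step 1. Choice of the levels and the parameter.* Let $P$ be the set of Borel probability measures on $Q$ with the weak* topology, which is compact and metrizable. Define
$$V_\mu(z)=\int_Qv(t,z)\,d\mu(t),\qquad z\in C.$$
By Lemma 2.4(i) and Fatou's lemma, $V_\mu:C\to[0,M]$ is convex and lower semicontinuous. By the Arzelà–Ascoli theorem, the functions $v(\cdot,z)|_Q$ form a relatively compact family in the supremum norm. Hence $V_\mu$ depends continuously on $\mu$, uniformly on $C$. Let $\zeta:P\to C$ be given by Lemma 2.3.

Comparing volumes in the $n$-dimensional plane $\Pi$ gives a constant $c_1=c_1(m,b)$ with the following property. If $t_j\in Q$, $0<h_j\le M$, and the balls in $\Pi$ with centres $t_j$ and radii $\sqrt{h_j}/8$ are disjoint, then
$$\sum_jh_j^{n/2}\le c_1. \tag{3.1}$$
With $\varepsilon,\Lambda$ as in (M), put
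$$r=\max\{17M\Lambda/\eta,\ (c_1/\varepsilon)^{2/n}\}.$$
We claim that some $a\in\zeta(P)$ satisfies
$$U(a+d)+r\sigma(\|d\|)e\subset U(a),\qquad\forall\,d\in D. \tag{3.2}$$
Suppose that the claim is false.

*Step 2. A measure supported where exactness fails.* For $t\in Q$, let
$$O_t=\{z\in C\mid v(t,z)-v(t,z+d)>r\sigma(\|d\|)\text{ for some }d\in D\}.$$
These sets cover $\zeta(P)$ by Lemma 2.4(ii).

They are also open in $C$. Indeed, let $z\in O_t$, with a corresponding vector $d$, and let $z'\to z$ in $C$. Lemma 2.2(i) gives $d'\in D$ with $z-z'\preceq d'$ and $d'\to0$. Then
$$v(t,z'+d+d')\le v(t,z+d),\qquad\liminf v(t,z')\ge v(t,z),\qquad\sigma(\|d+d'\|)\to\sigma(\|d\|).$$
Thus $z'\in O_t$ for $z'$ near $z$.

Choose $t_1,\dots,t_N\in Q$ such that the sets $\zeta^{-1}(O_{t_i})$ cover $P$, and a subordinate continuous partition of unity $\beta_1,\dots,\beta_N$. By Brouwer's theorem, the self-map
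$$(w_i)_{i=1}^N\longmapsto\Big(\beta_i\Big(\sum_jw_j\delta_{t_j}\Big)\Big)_{i=1}^N$$
of the standard simplex has a fixed point $w$. Here $\delta_t$ is the unit mass at $t$. Put
$$\mu=\sum_iw_i\delta_{t_i},\qquad a=\zeta(\mu),\qquad I=\{i\mid w_i>0\}.$$
Then $a\in O_{t_i}$ for every $i\in I$. Hence there are $d_i\in D\setminus\{0\}$ such that, with $\sigma_i=\sigma(\|d_i\|)$,
$$M\ge v(t_i,a)-v(t_i,a+d_i)>h_i:=r\sigma_i,\qquad i\in I. \tag{3.3}$$

*Step 3. A common direction of descent.* Consider the balls in $\Pi$ with centres $t_i$ and radii $\sqrt{h_i}/8$, $i\in I$. Go through them in order of decreasing radius, keeping a ball if it misses all balls already kept. Let $J\subset I$ index the balls kept. For every $i\in I$ there is $j(i)\in J$ with
$$|t_i-t_{j(i)}|\le\sqrt{h_{j(i)}}/4 .$$
By (3.1),
$$\sum_{j\in J}\sigma_j^{n/2}\le c_1r^{-n/2}\le\varepsilon.$$
Condition (M) therefore gives $u$ with $\|u\|\le\Lambda$ and $d_j\preceq\sigma_ju$ for all $j\in J$. In particular, $u\in D$.

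Let $i\in I$ and $j=j(i)$. Monotonicity, (3.3) and Lemma 2.4(iii) yield
$$v(t_i,a+\sigma_ju)\le v(t_i,a+d_j)\le v(t_i,a)-r\sigma_j/2 .$$
Put $s=\min_{j\in J}\sigma_j>0$. By convexity, $v(t_i,a+su)\le v(t_i,a)-rs/2$ for all $i\in I$. Averaging with the weights $w_i$ and using (2.5), we get
$$\frac{rs}2\le V_\mu(a)-V_\mu(a+su)\le\frac{8M}{\eta}\Lambda s .$$
This contradicts the choice of $r$. Hence (3.2) holds for some $a\in a_0+D$ with $\|a-a_0\|\le\eta$.

*Step 4. Arbitrary perturbations.* By (3.2), Lemma 2.2(i), (2.1) and (2.3),
$$U(a+z)+cr\sigma(\|z\|)e\subset U(a),\qquad\forall\,z\in Z_0. \tag{3.4}$$
This proves the theorem when $Z_0=Z$.

In general, let $\pi:Z\to Z/Z_0$ be the quotient map, whose range is finite-dimensional. The points $a_0\in\Omega$ for which $\pi(a_0)$ lies in the relative interior of $\pi(\Omega)$ are dense in $\Omega$. We may therefore assume that $a_0$ is such a point. Since $\pi(a)=\pi(a_0)$, there are $\tau>0$ and a polytope $B\subset\Omega-a$ such that $\pi(B)$ contains the closed ball of radius $\tau$ about $0$ in the linear span of $\pi(\Omega-a)$.

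Let $\lambda\in U(a+z)$ with $0<\|z\|\le1$. Choose $z'\in B$ with $\pi(z')=-\tau\pi(z)/\|z\|$, and put
$$\theta=\frac{\|z\|}{\|z\|+\tau},\qquad z''=(1-\theta)z+\theta z'.$$
Then $z''\in Z_0$ and $\|z''\|\le c_2\|z\|$, where $c_2\ge1$ depends only on $B$ and $\tau$. By convexity and (2.1), the set $U(a+z'')$ contains $(1-\theta)\lambda+\theta be$. It therefore contains the larger vector $\lambda+2b\theta e$. Now (3.4) and (2.3) give
$$\lambda+\Big(\frac{2b}{\tau\sigma(1)}+cc_2r\Big)\sigma(\|z\|)e\in U(a).$$
For $\|z\|>1$, the inclusion (2.4) holds with parameter $2b/\sigma(1)$ by (2.1). Thus $\sigma$ is exact at $a$. □

To prove necessity, we construct problems with prescribed weighted-sum values. Let
$$\Delta=\Big\{t\in R^n_+\ \Big|\ \sum_it_i\le1\Big\}.$$
We call a coupling $\rho$ *$\sigma$-bounded* if $|\rho(z,y,r)|=O(\sigma(\|z\|))$ as $z\to0$, for each fixed $(y,r)$. By (2.3), $\rho_\sigma$ is $\sigma$-bounded.

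**Lemma 3.2.** *Let $C\subset Z$ be nonempty, closed and convex, with $C+D\subset C$. Suppose that $g:R^n\times C\to R$ has the following properties.*

(a) *For $t\in\Delta$, the function $g(t,\cdot)$ is concave, upper semicontinuous and $\preceq$-nondecreasing.*

(b) *Each $g(\cdot,z)$ is of class $C^2$ with $\|\nabla_t^2g\|\le1$, and $g$ and $\nabla_tg$ are bounded on $\Delta\times C$.*

(c) *For each $a\in C$ there are $t\in\operatorname{int}\Delta$ and sequences $z_k\in C$, $\gamma_k\in(0,1]$ such that $\sigma(\|z_k-a\|)/\gamma_k\to0$ and*
$$g(t',z_k)-g(t',a)+\tfrac12|t'-t|^2\ge\gamma_k,\qquad\forall\,t'\in\Delta. \tag{3.5}$$

*Then there is an admissible problem, with $\Omega=C$ and with $F,G$ single-valued and linear, that has the following property. For every $a\in C$, some Pareto minimal point of $U(a)$ has no abstract subgradient for any $\sigma$-bounded coupling.*

*Proof.* Identify $\lambda\in R^m$ with the affine function
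$$\ell_\lambda(t)=\sum_{i=1}^nt_i\lambda_i+\Big(1-\sum_{i=1}^nt_i\Big)\lambda_m .$$
Put $S(t,z)=-|t|^2-g(t,z)$, and let $\lambda(t,z)$ represent the affine function tangent to $S(\cdot,z)$ at $t$. By (b),
$$\ell_{\lambda(t,z)}(t')\ge S(t',z)+\tfrac12|t'-t|^2. \tag{3.6}$$
Also by (b), we can choose $b>1$ so that all coordinates of $\lambda(t,z)$ lie in $[1-b,b-1]$ for $(t,z)\in\Delta\times C$. Define
$$X=\{(z,\lambda)\in C\times[-b,b]^m\mid\ell_\lambda\ge S(\cdot,z)\text{ on }\Delta\},$$
and let $F(z,\lambda)=\{\lambda\}$ and $G(z,\lambda)=\{z\}$.

By (a), the set $X$ is closed and convex, and $X+(D\times\{0\})\subset X$. Thus $E=X+(\{0\}\times R^m_+)$. This set is convex, and it is closed because $[-b,b]^m$ is compact. So the problem is admissible, and $\Omega=C$ by (3.6).

Given $a\in C$, take $t,z_k,\gamma_k$ from (c) and put $\bar\lambda=\lambda(t,a)$. This point minimizes $\lambda\mapsto\ell_\lambda(t)$ over $U(a)$. The weights in this sum are strictly positive, so $\bar\lambda$ is Pareto minimal.

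By (3.5) and (3.6), we have $\bar\lambda-\gamma_ke\in U(z_k)$. Since $\sigma(\|z_k-a\|)\to0$, we also have $z_k\to a$. If $\rho$ is $\sigma$-bounded, then $|\rho(z_k-a,y,r)|=o(\gamma_k)$ for each $(y,r)$. Hence (2.2) holds with $z=z_k-a$ and $\lambda=\bar\lambda-\gamma_ke$ for large $k$. □

**Theorem 3.3** (Failure at every level). *Let $\sigma$ be a gauge for which* (M) *fails. Then there is an admissible problem, with $F$ and $G$ single-valued and linear on a closed convex set, such that for every $a\in\Omega$ some Pareto minimal point of $U(a)$ has no abstract subgradient for any $\sigma$-bounded coupling.*

*Proof.* We construct $C$ and $g$ as in Lemma 3.2.

*Case 1. $Z_0$ has finite codimension.* Take $C=D$. Fix a smooth function $\beta:R^n\to[0,1]$, compactly supported in $(0,1)^n$, with $\beta=1$ on $[1/4,3/4]^n$. Let $B\ge128$ bound $|\nabla\beta|$ and $\|\nabla^2\beta\|$.

Fix $k\ge1$. The objects indexed by $i$ below also depend on $k$. Since (M) fails, there are finitely many nonzero $x_i\in Z_0$ such that
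$$\sum_i\sigma(\|x_i\|)^{n/2}\le2^{-(2k+1)n}$$
and the vectors $x_i/\sigma(\|x_i\|)$ have no common upper bound of norm at most $k4^k$. Put $h_i=4^k\sigma(\|x_i\|)$. By Lemma 2.2(i), choose $d_i\in D$ with $x_i\preceq d_i$ and $\|d_i\|\le c\|x_i\|$. Then
$$\sum_ih_i^{n/2}\le2^{-(k+1)n},\qquad\sigma(\|d_i\|)\le c4^{-k}h_i, \tag{3.7}$$
and the vectors $d_i/h_i$ have no common upper bound of norm at most $k$.

For $z\in D$, define
$$q_i(z)=\max\{s\in[0,2]\mid sd_i/h_i\preceq z\},\qquad q(z)=\min_iq_i(z),$$
$$\hat q_i(z)=\min\{q_i(z),\,q(z)+h_i\}.$$
These functions are concave, upper semicontinuous and $\preceq$-nondecreasing. They take values in $[0,2]$, and $0\le\hat q_i-q\le h_i$.

Suppose that $a\in D$ and $\|a\|\le k$. Then $q(a)<1$, since otherwise $a$ would be an upper bound of all the $d_i/h_i$. Choose an index $i$ with $q_i(a)=q(a)$. As $h_i\le1$, we have $q_i(a+d_i)\ge q(a)+h_i$. Also $q(a+d_i)\ge q(a)$. Therefore
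$$\hat q_i(a+d_i)\ge\hat q_i(a)+h_i. \tag{3.8}$$

Next, let $l_i$ be the integer power of $2$ in $[\sqrt{h_i},2\sqrt{h_i})$. By (3.7), $\sum_il_i^n\le2^{-kn}$. Placing dyadic cubes in order of decreasing size, we find cubes $K_i\subset[0,2^{-k}]^n$ with sides $l_i$ and disjoint interiors. Let $b_i$ be the function $\beta$ translated and rescaled to $K_i$, and then extended $2^{-k}\mathbb Z^n$-periodically. Define
$$g_k(t,z)=q(z)+\sum_ib_i(t)\big(\hat q_i(z)-q(z)\big).$$
The functions $b_i$ have disjoint supports, so $g_k(t,\cdot)$ is a convex combination of $q$ and the $\hat q_i$. Since $h_i\le l_i^2\le l_i$, the first and second derivatives of $g_k$ in $t$ have norm at most $B$. Consequently,
$$g=B^{-1}\sum_{k\ge1}2^{-k}g_k$$
satisfies (a) and (b).

To verify (c), fix $a\in D$. For each $k\ge\|a\|$, choose $i=i(k)$ as in (3.8). Let $W_k$ be the union of the periodic translates of the open cube concentric with $K_i$ and of side $l_i/4$. It meets every dyadic cube of side $2^{-k}$. Thus $\bigcup_{k\ge j}W_k$ is open and dense for every large $j$. By Baire's theorem, some $t\in\operatorname{int}\Delta$ belongs to infinitely many $W_k$. For these $k$, put
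$$z_k=a+d_i,\qquad\gamma_k=B^{-1}2^{-k}h_i.$$

Every term of the series for $g$ is nondecreasing in $z$. If $|t'-t|\le l_i/8$, then $b_i(t')=1$, and (3.8) gives $g(t',z_k)-g(t',a)\ge\gamma_k$. Otherwise,
$$\tfrac12|t'-t|^2\ge l_i^2/128\ge\gamma_k.$$
Hence (3.5) holds. Finally, (3.7) gives $\sigma(\|z_k-a\|)/\gamma_k\le cB2^{-k}\to0$.

*Case 2. $Z_0$ has infinite codimension.* Choose $s_k\in(0,8^{-k}]$ with $\sigma(s_k)\le4^{-k}$. We construct vectors $x_k$ and functionals $f_k^\pm$ recursively.

Let $N_k$ be the maximum of $1$ and the norms $\|f_j^\pm\|$, $j<k$. Apply Lemma 2.2(ii) with
$$A=\{x_1,\dots,x_{k-1}\},\qquad\delta=2^{-k},\qquad R=N_k/s_k,$$
to obtain $f_k$ and $\chi_k^\pm$. Put $f_k^\pm=\pm f_k+\chi_k^\pm$, and choose $x_k$ with $f_k(x_k)=1$ and $\|x_k\|\le s_k/N_k$. Then $f_k^\pm\ge0$ on $D$, and
$$\|f_k^++f_k^-\|\le2^{1-k},\qquad|f_k^\pm(x_k)\mp1|\le s_k,\qquad|f_j^\pm(x_k)|\le s_k\quad(j\ne k). \tag{3.9}$$
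Define
$$C=\{z\mid f_j^\pm(z)\ge-1\text{ for all }j\},\qquad S^\pm(z)=\sum_{j\ge1}2^{-j}\min\{f_j^\pm(z),3\},$$
$$g(t,z)=t_1S^+(z)+(1-t_1)S^-(z).$$
The set $C$ is closed and convex, contains $0$, and satisfies $C+D\subset C$. The functions $S^\pm$ are bounded, continuous, concave and nondecreasing on $C$, so (a) and (b) hold.

Fix $a\in C$. For large $k$, we have $|f_k^+(a)+f_k^-(a)|\le1/4$. Hence both numbers are at most $5/4$, and one of them is at least $-1/8$. Suppose first that $f_k^-(a)\ge-1/8$ for infinitely many such $k$. For these $k$, put
$$z_k=(1-s_k)a+x_k/2 .$$
By (3.9), $z_k\in C$. For $y\ge-1$ and $0\le s\le1$, we have $|\min\{(1-s)y,3\}-\min\{y,3\}|\le3s$. Moreover, the truncation at $3$ is inactive in the $k$th terms at $a$ and $z_k$. Thus (3.9) gives
$$|S^\pm(z_k)-S^\pm(a)\mp2^{-k-1}|\le4s_k.$$

Choose $t\in\operatorname{int}\Delta$ with $t_1=3/4$. The left side of (3.5) is at least
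$$\big(t_1'-\tfrac12\big)2^{-k}-4s_k+\tfrac12\big(t_1'-\tfrac34\big)^2\ \ge\ 2^{-k-2}-\tfrac124^{-k}-4s_k.$$
For large $k$, this exceeds $\gamma_k:=2^{-k-3}$. By (2.3),
$$\sigma(\|z_k-a\|)\le(1+\|a\|)4^{-k}=o(\gamma_k),$$
so (c) holds. In the remaining case, $f_k^+(a)\ge-1/8$ for infinitely many $k$. The same argument then applies with $-x_k$ in place of $x_k$ and with $t_1=1/4$. □

We can now state the characterization.

**Theorem 3.4** (Characterization). *Let $D$ be a closed convex cone in a Banach space $Z$, let $m\ge2$, and let $\sigma$ be a gauge. The following statements are equivalent.*

(i) *For every admissible problem, $\sigma$ is exact at a dense set of feasible levels.*

(ii) *For every admissible problem, $H$ is abstract subdifferentiable with respect to $\rho_\sigma$ at some feasible level.*

(iii) *Condition* (M) *holds.*

*Proof.* Proposition 2.1 gives (i)⇒(ii), Theorem 3.3 gives (ii)⇒(iii), and Theorem 3.1 gives (iii)⇒(i). □

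For power gauges, (M) becomes a familiar property. For $0<p<\infty$, we say that $D$ has an *upper $p$-estimate* if there is a constant $\Lambda'$ such that every finite family $x_i\in Z_0$ has a common upper bound $u$ with
$$\|u\|\le\Lambda'\Big(\sum_i\|x_i\|^p\Big)^{1/p}.$$
For Banach lattices and $1<p<\infty$, this is equivalent to the usual notion (see [14], Sect. 1.f).

**Corollary 3.5.** *Let $0<p<\infty$ and $\alpha=2p/(2p+m-1)$. The statements of Theorem 3.4 hold for $\sigma(t)=t^\alpha$ if and only if $D-D$ has finite codimension and $D$ has an upper $p$-estimate.*

*In particular, if $D-D$ has finite codimension, they hold for $\sigma(t)=t^{2/(m+1)}$. If it has infinite codimension, they hold for no gauge.*

*Proof.* The map $z\mapsto x=z/\|z\|^\alpha$ is a bijection of $Z_0\setminus\{0\}$. Since $p(1-\alpha)=\alpha n/2$, we have $\|x\|^p=\sigma(\|z\|)^{n/2}$. By homogeneity, the majorization in (M) is therefore equivalent to the upper $p$-estimate. If $Z_0$ has finite codimension, adding the upper bounds from Lemma 2.2(i) gives an upper 1-estimate. The last assertion is immediate from (M). □

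**Corollary 3.6.** *Let $D$ be the positive cone of an infinite-dimensional space $L^p(\nu)$, where $1\le p<\infty$, and put $\alpha=2p/(2p+m-1)$. The statements of Theorem 3.4 hold for a gauge $\sigma$ if and only if*
$$\liminf_{t\downarrow0}\sigma(t)/t^\alpha>0.$$

*Proof.* The pointwise maximum gives an upper $p$-estimate, so the statements hold for $t^\alpha$. If the lower limit is positive, then $\sigma(t)$ dominates a positive multiple of $t^\alpha$ on $[0,1]$. Exactness of $t^\alpha$ then implies exactness of $\sigma$, because perturbations with $\|z\|>1$ are covered by (2.1).

Conversely, suppose that (M) holds. For small $t>0$, take $N=\lfloor\varepsilon\sigma(t)^{-n/2}\rfloor$ nonnegative functions $z_i$ of norm $t$ with disjoint supports. Every common upper bound of the $z_i/\sigma(t)$ dominates their sum. Since $1/\alpha=1+n/(2p)$,
$$\Lambda\ge\frac{N^{1/p}t}{\sigma(t)}\ge\Big(\frac\varepsilon2\Big)^{1/p}\Big(\frac{t^\alpha}{\sigma(t)}\Big)^{1/\alpha}.$$
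Hence the lower limit is positive. □

**Remark 3.7.** The case $p=1$ shows that the order $2/(m+1)$ in Corollary 3.5 cannot be improved for general cones. The sufficiency part of Corollary 3.5 also applies to pointwise inequality constraints in the Sobolev space $W^{1,p}$, $1\le p<\infty$, where the pointwise maximum again gives an upper $p$-estimate.

## 4 Sub-optimal Path

Computations usually employ the penalty $r\|z\|^\kappa$ with $\kappa\ge1$. In this section, we take $\rho(z,T,r)=Tz-r\|z\|^\kappa e$ and study how quickly the entire front is recovered. For an admissible problem and $a\in\Omega$, define
$$\operatorname{gap}_a(r)=\min\{s\ge0\mid U(a+z)+(r\|z\|^\kappa+s)e\subset U(a)\text{ for all }z\in Z\}.$$
This is the Hausdorff distance, in the maximum norm, between the primal and penalized upper sets. Their boundaries are $H(a)$ and $\psi_a(0,r)$.

**Definition 4.1.** *A family $(x_r,z_r,\lambda_r)$ with $\lambda_r\in\phi_a(x_r,z_r)$ is a sub-optimal path with errors $\varepsilon_r\ge0$ if there are $q_r\in\psi_a(0,r)$ such that*
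$$\lambda_r+r\|z_r\|^\kappa e\le q_r+\varepsilon_re. \tag{4.1}$$

This relaxes Definition 4.1 of [6], since we require the inequality for only one point of the dual front.

**Theorem 4.1.** *Consider an admissible problem and $a\in\Omega$. Let $0<\alpha<1\le\kappa$ and $\beta=\alpha/(\kappa-\alpha)$.*

(i) *The gauge $t^\alpha$ is exact at $a$ if and only if $\operatorname{gap}_a(r)=O(r^{-\beta})$ as $r\to\infty$.*

(ii) *In that case, every sub-optimal path with $\varepsilon_r=O(r^{-\beta})$ satisfies*
$$\|z_r\|=O(r^{-1/(\kappa-\alpha)}),\qquad\operatorname{dist}(\lambda_r,H(a))=O(r^{-\beta}).$$

*Proof.* (i) If $t^\alpha$ is exact with parameter $R$, then
$$\operatorname{gap}_a(r)\le\sup_{t\ge0}(Rt^\alpha-rt^\kappa)=O(r^{-\beta}).$$
Conversely, the gap is at most $2b$, so we may assume that $\operatorname{gap}_a(r)\le Rr^{-\beta}$ for all $r\ge1$. For $0<\|z\|\le1$, the choice $r=\|z\|^{\alpha-\kappa}$ gives
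$$U(a+z)+(R+1)\|z\|^\alpha e\subset U(a).$$
Larger perturbations are covered by (2.1).

(ii) Let $R$ be an exactness parameter, and put $t=\|z_r\|$. Then $\lambda_r+Rt^\alpha e\in U(a)$. On the other hand, $q_r\notin\operatorname{int}U(a)$. By (4.1), neither $\lambda_r+(rt^\kappa-\varepsilon_r)e$ nor $\lambda_r-\varepsilon_re$ belongs to $\operatorname{int}U(a)$. Hence
$$rt^\kappa\le\varepsilon_r+Rt^\alpha.$$
Since $1+\beta=\kappa/(\kappa-\alpha)$, this gives the first estimate. The segment from $\lambda_r-\varepsilon_re$ to $\lambda_r+Rt^\alpha e$ meets the boundary $H(a)$, which gives the second. □

**Corollary 4.2.** *Let $D$ be the positive cone of an infinite-dimensional space $L^2(\nu)$, and let $\kappa=2$. For every admissible problem,*
$$\operatorname{gap}_a(r)=O(r^{-2/(m+1)})$$
*at a dense set of feasible levels. For each $\beta>2/(m+1)$, there is an admissible problem for which $\operatorname{gap}_a(r)=O(r^{-\beta})$ holds at no feasible level.*

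*Proof.* It suffices to consider $\beta<1$. The relation $\beta=\alpha/(2-\alpha)$ is increasing in $\alpha$ and takes $\alpha=4/(m+3)$ to $\beta=2/(m+1)$. Apply Theorem 4.1(i), Corollary 3.6 and Proposition 2.1(i). □

## 5 Lagrange Multipliers

We finally consider the linear coupling $\rho(z,T,r)=Tz$. Following Tanino [17], we call $(\mathrm P_a)$ *stable* if $H$ is subdifferentiable at $a$ for this coupling. In other words, every point of the front has an operator Lagrange multiplier. The order condition in the next theorem is the classical notion of bounded directedness (see Asimow [1]).

**Theorem 5.1** (Brøndsted–Rockafellar theorem for entire fronts). *Let $D$ be a closed convex cone in a Banach space $Z$, and let $m\ge2$. The following statements are equivalent.*

(i) *Every admissible problem is stable at a dense set of feasible levels.*

(ii) *Every admissible problem is stable at some feasible level.*

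(iii) *The subspace $D-D$ has finite codimension, and there is $\Lambda>0$ such that every finite subset of its unit ball has an upper bound of norm at most $\Lambda$.*

*Proof.* Let $\sigma(t)=t$. The vectors $z_i/\sigma(\|z_i\|)$ in (M) are then arbitrary unit vectors of $Z_0$, because the $z_i$ can be made as small as desired. A common upper bound of $x$ and $-x$ also bounds the segment between them. Hence (M) is equivalent to (iii).

The implication (i)⇒(ii) is immediate. The linear coupling is $\sigma$-bounded, so Theorem 3.3 gives (ii)⇒(iii).

Assume (iii). By Theorem 3.1, it suffices to prove stability at a level $a$ where $\sigma$ is exact, say with parameter $r$. For $\bar\lambda\in H(a)$, define
$$f(z)=\inf\{s\in R\mid\bar\lambda+se\in U(a+z)\}.$$
This function is convex, $f(0)=0$, and $f(z)\ge-r\|z\|$ by (2.4). The sandwich theorem gives $y\in Z^*$ with $\|y\|\le r$ and $y\le f$. Put $Tz=y(z)e$. If $\lambda\in U(a+z)$ and $\lambda-Tz<\bar\lambda$, then $f(z)<y(z)$, a contradiction. Thus $T$ is a multiplier for $\bar\lambda$. □

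**Example 1.** Condition (iii) holds for the positive cone of $c_0$, by taking pointwise maxima. Slater's condition never holds for this cone. Nevertheless, every admissible problem has a dense set of feasible levels at which all points of the front have multipliers. At each such level, the multipliers constructed above have a common norm bound.

**Example 2.** Condition (iii) fails for the positive cone of an infinite-dimensional space $L^p(\nu)$, $1\le p<\infty$. Indeed, every upper bound of $N$ disjoint nonnegative unit vectors has norm at least $N^{1/p}$. Hence some admissible problem with two objectives is stable at no feasible level. By Theorem 3.3, dual attainment for this problem fails at some Pareto point of every feasible level, for all couplings that are $O(\|z\|)$ at the origin. These include the sharp and quadratic augmented Lagrangians. For the same problem, Corollary 3.6 shows that the penalty $\|z\|^{2p/(2p+1)}$ is exact for the entire front at a dense set of feasible levels.
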